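# A Short Regret Analysis for Dynamic Pricing in an Evolving and Unknown Marketplace

Claude

*Autonomous unpublished manuscript*

A firm posts one price per period on several local markets. Demand is piecewise linear in time, and at unknown change-points it either jumps (a zeroth-order change) or changes slope (a first-order change). Chen, Wen and Xie designed the CU algorithm for this problem. Their main theorem bounds its regret by $O(T^{1/2}(\log T)^{1/2})$ when every change is a jump and by $O(T^{2/3}(\log T)^{1/3})$ in general.

We give a short, self-contained proof of this theorem, with the same algorithm, tuning, hypotheses and dependence on the parameters. Probability enters only through one union bound on the sales noise. The rest is deterministic and rests on one inequality: the loss in a UCB period is at most a constant times the sum of a confidence radius and the distance of demand from a linear model. The same inequality shows that first-order changes do not force regret of order $T^{2/3}$.

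*Key words:* dynamic pricing, multi-armed bandit, change-point detection, model misspecification, regret analysis

## 1. Introduction

Demand can change course in two ways. A competitor's launch may cut sales overnight, while saturation may only flatten their growth. A seller who is still learning which price is best has to notice both events, and has to correct her estimates for the trend in between.

Chen, Wen and Xie (2019), hereafter CWX, address this problem with the *Joint Change-point Detection and Time-adjusted Upper Confidence Bound (CU)* algorithm. Their main result (CWX, §5.1, Theorem 2) bounds its regret, and the proof passes through thirteen lemmas. We show that three short ones suffice.

### 1.1. Our Contributions

1. We prove the main theorem of CWX with explicit constants (Theorem 1). The only result quoted without proof is Hoeffding's lemma.
2. We treat an undetected slope change as a small error in the old linear model. One per-period bound (Lemma 3) then covers both ordinary learning and the long wait for a first-order alarm.
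3. As a by-product, we show that the $T^{2/3}$ lower bound stated in CWX fails for a bounded number of first-order change-points (Proposition 1). Their upper bound does not depend on it.

We review related work in §1.2, set up the model in §2 and discuss lower bounds in §3. The algorithm is recalled in §4 and analyzed in §5, and §6 concludes. Complete proofs are in the appendices.

### 1.2. Literature Review

**Pricing under changing demand.** Besbes and Zeevi (2011) study a single abrupt change between known demand curves. Keskin and Zeevi (2017) treat linear demand under a variation budget. Jiang and Zhao (2026) give an adaptive policy for contextual demand. These papers analyze other policies, and we know of no analysis of CU besides the original one.

**Bandits with change-point detection.** The combination of forced sampling, a sliding-window test and restarted UCB appears in Cao et al. (2019). Besson et al. (2022) and Huang et al. (2025) analyze related schemes. In all three, mean rewards are constant between changes.

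**Optimism under misspecification.** UCB is due to Auer et al. (2002a). Fixing a "clean event" and summing confidence radii on it is a textbook method (Slivkins 2019). It is also known that drift can be charged to an optimistic algorithm as an additive error; see Wei and Luo (2021) and Hu et al. (2026). We borrow both ideas.

The closest work is CWX itself. The model and the algorithm are theirs. So are two elementary computations that we redo below: the size of the test signals and the bound on the extrapolation weights (their Lemmas 1 and 15). The proofs differ in three ways.

1. CWX condition on correct detection and then pass to an auxiliary policy that stops testing. We define one event in terms of the noise and never condition on it. This event also covers adaptively chosen samples, to which Hoeffding's inequality for a fixed sample does not directly apply.
2. CWX run two UCB analyses, according to the order of the next change, and build a "balanced revenue function" for the second (their Lemmas 7–10). Our Lemma 3 replaces both.
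3. Let $\rho$ be the lower bound on the sale probabilities. The ratio estimate in CWX loses a factor $\rho^{-2}$, so their Lemma 11 calls for $\beta=36K/\rho^2$, although their theorem prescribes $\beta=36K/\rho$. We use an identity that loses only $\rho^{-1}$ and covers the prescribed value.

## 2. Model

There are $M$ markets, $T$ periods and $K$ prices $p_1,\dots,p_K\in(0,\bar p]$. Times $1=\tau_0<\tau_1<\dots<\tau_J<\tau_{J+1}=T+1$ divide the horizon into segments. In period $t\in[\tau_j,\tau_{j+1})$, a customer visits market $m$ with probability $a_j^m+b_j^mt/T\in[\underline d,1]$ and accepts $p_k$ with probability $\theta_j^m(k)\in[\underline\theta,1]$. Put $\rho=\underline d\,\underline\theta>0$ and $\bar b=\max_{j,m}|b_j^m|$. For every real $u$, define
$$\ell_j^m(u,k)=\Big(a_j^m+b_j^m\frac uT\Big)\theta_j^m(k).$$

Let $X_t^m(k)\in\{0,1\}$ indicate that a sale would occur on market $m$ in period $t$ at price $p_k$. Different periods are independent. In segment $j$ the mean of $X_t^m(k)$ is $\mu_t^m(k)=\ell_j^m(t,k)\in[\rho,1]$. The *noise* is $\xi_t^m(k)=X_t^m(k)-\mu_t^m(k)$.

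**Change-points.** For $1\le j\le J$, write
$$\ell_j^m(u,k)-\ell_{j-1}^m(u,k)=\alpha_j^m(k)+\phi_j^m(k)\,\frac{u-\tau_j}{T},\qquad |\phi_j^m(k)|\le2\bar b.\tag{1}$$

DEFINITION 1. The change-point $\tau_j$ is *zeroth-order*, written $j\in\mathcal N_0$, if some $\alpha_j^m(k)$ is nonzero. It is *first-order*, written $j\in\mathcal N_1$, if all $\alpha_j^m(k)$ vanish and some $\phi_j^m(k)$ does not.

Every change-point has one of these types. With $\min\emptyset=\infty$, set
$$\Delta_0=\min_{j\in\mathcal N_0}\max_{m,k}|\alpha_j^m(k)|,\qquad \Delta_1=\min_{j\in\mathcal N_1}\max_{m,k}|\phi_j^m(k)|.$$

**Regret.** In period $t$ the firm uses past observations to choose an index $\pi_t$, and then observes $X_t^m(\pi_t)$ for every $m$. The expected revenue of $p_k$ is $g_t(k)=p_k\sum_m\mu_t^m(k)$. Define
$$R_t=\max_kg_t(k)-g_t(\pi_t)\in[0,M\bar p],\qquad \mathrm{Regret}(T)=\mathsf E\sum_{t=1}^TR_t.$$

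## 3. Lower Bounds on Regret

Theorem 1 of CWX states two lower bounds, neither of which is used for their main theorem. The first is the classical bound of order $\sqrt{KT}$ (Auer et al. 2002b), which we do not reprove. The second asserts regret of order $K^{1/3}T^{2/3}$ as soon as one first-order change-point is present. This is too strong.

PROPOSITION 1. *Fix $M,K,\bar p,\rho$ and upper bounds on $\bar b$ and $J$. Some deterministic policy has regret $O(T^{3/5}(\log T)^{1/2})$, uniformly over all instances with $\mathcal N_0=\emptyset$.*

This class contains the instances used in the lower-bound argument of CWX. That argument sums the Kullback–Leibler divergence over one residue class of periods only, although the prices in those periods depend on all earlier sales.

We include Proposition 1 because it follows at once from our analysis, and we claim no new rate. The exponent $3/5$ appears in Jia et al. (2023) for smooth rewards. More elaborate policies reach $\sqrt T$ up to logarithms for piecewise polynomial rewards (Manegueu et al. 2021), and whenever the best arm changes a bounded number of times (Abbasi-Yadkori et al. 2023).

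## 4. The CU Algorithm

We restate the algorithm of CWX in compact notation. Its parameters are an integer $L>K$, window sizes $w_0=2h_0$ and $w_1=3h_1$, thresholds $\epsilon_0,\epsilon_1$ and a confidence level $\beta$. Put $H_i=h_iL$.

### 4.1. The Main Loop

The algorithm runs in *epochs*. Epoch $0$ starts in period $1$, and an alarm in period $t$ starts the next epoch in period $t+1$. Suppose the current epoch started in period $\sigma$, and let $n=t-\sigma+1$.

- **(a)** If $n\le2K$, set $\pi_t=\lceil n/2\rceil$.
- **(b)** Otherwise, if $n\bmod L\in\{1,\dots,K\}$, set $\pi_t=n\bmod L$, observe the sales and run Sub-algorithm 1.
- **(c)** Otherwise, choose $\pi_t$ by Sub-algorithm 2. We call $t$ a *UCB period*.

### 4.2. Sub-algorithm 1: Change-point Detection

For a sequence $x=(x_u)$, define the linear statistics
$$Z_t^0(x)=\frac1{h_0}\sum_{q=0}^{h_0-1}\big(x_{t-qL}-x_{t-qL-H_0}\big),$$
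$$Z_t^1(x)=\frac{2T}{h_1(h_1-1)L}\sum_{q=0}^{h_1-1}\big(x_{t-qL}-2x_{t-qL-H_1}+x_{t-qL-2H_1}\big).$$
Test $i\in\{0,1\}$ is run if $t\ge\sigma+(w_i-1)L+2K$. It raises an alarm if $|Z_t^i(X^m(\pi_t))|>\epsilon_i$ for some $m$. Every period that it reads lies in the current epoch and had price index $\pi_t$.

### 4.3. Sub-algorithm 2: Time-adjusted UCB

Consider the periods in $[\sigma,t)$ in which $p_k$ was posted. Let $N_t(k)\ge2$ be their number, $s_t(k)$ their mean time, and $d_t^m(k)$ their mean sales on market $m$. Put $r_t(k)=\sqrt{\log T/N_t(k)}$.

Let $k_t$ maximize $N_t(k)$. Split its periods into the first $\lfloor N_t(k_t)/2\rfloor$ and the rest. Each half gives a point (mean time, mean sales on market $m$). Let $A_t^m(\cdot)$ be the affine function through these two points. The firm chooses $\pi_t$ to maximize
$$U_t(k)=\max\Big\{p_k\sum_{m=1}^M\Big[D_t^m(k)+\beta\big(r_t(k)+2r_t(k_t)\big)\Big],\,0\Big\},\qquad D_t^m(k)=d_t^m(k)\,\frac{A_t^m(t)}{A_t^m(s_t(k))}.$$
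Ties and zero denominators may be resolved by any fixed rule.

## 5. Performance of the CU Algorithm

### 5.1. Main Result

THEOREM 1 (CWX, Theorem 2). *Fix $M,K,\bar p,\rho,\bar b$, a number $\delta>0$, and thresholds $\epsilon_i\in(0,\Delta_i/2)$. Suppose that, uniformly in $0\le j\le J$,*
$$\tau_{j+1}-\tau_j=\begin{cases}\Omega\big(T^{5/6}(\log T)^{1/6+\delta}\big)&\text{if }j\in\mathcal N_1\text{ or }j+1\in\mathcal N_1,\\ \Omega\big(T^{1/2}(\log T)^{1/2+\delta}\big)&\text{otherwise.}\end{cases}$$
*Run CU with*
$$L=\max\Big\{\Big\lceil\sqrt{T/\log T}\Big\rceil,K+1\Big\},\quad h_0=\Big\lceil\frac{2\log T}{\epsilon_0^2}\Big\rceil,\quad h_1=\Big\lceil\frac{3T^{1/3}(\log T)^{2/3}}{\epsilon_1^{2/3}}\Big\rceil,\quad\beta=\frac{36K}\rho.$$
*Then, for all large $T$,*
$$\frac{\mathrm{Regret}(T)}{M\bar p}\le2K(J+1)+\frac{KT}L+|\mathcal N_0|H_0+12\beta\sqrt{K(J+1)T\log T}+6\beta\bar b\,|\mathcal N_1|\frac{H_1^2}T+6MKT^{2/5}.\tag{2}$$
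*Hence, with an implied constant that depends only on $M,\bar p,\rho,\bar b$,*
$$\mathrm{Regret}(T)=O\left(\Big(K^{3/2}\sqrt{J+1}+\frac{|\mathcal N_0|}{\epsilon_0^2}\Big)T^{1/2}(\log T)^{1/2}+\frac{K|\mathcal N_1|}{\epsilon_1^{4/3}}\,T^{2/3}(\log T)^{1/3}\right).\tag{3}$$

CWX express the bound through $\Delta_i$, taking $\epsilon_i$ proportional to $\Delta_i$ in their proof. With that choice and fixed $J\ge1$, (3) gives their form:
$$\mathrm{Regret}(T)=\begin{cases}O\big(K\Delta_1^{-4/3}\,T^{2/3}(\log T)^{1/3}\,|\mathcal N_1|\big)&\text{if }\mathcal N_1\ne\emptyset,\\[2pt] O\big((K^{3/2}+J^{1/2}\Delta_0^{-2})\,J^{1/2}T^{1/2}(\log T)^{1/2}\big)&\text{if }\mathcal N_1=\emptyset.\end{cases}$$
The bound (3) also holds when $J=0$ and when $J$ grows with $T$.

### 5.2. Performance Analysis

Let $W_j=H_i$ for $j\in\mathcal N_i$, and let $W_0=W_{J+1}=0$. The tuning gives
$$H_0\sim2\epsilon_0^{-2}\,T^{1/2}(\log T)^{1/2},\qquad H_1\sim3\epsilon_1^{-2/3}\,T^{5/6}(\log T)^{1/6}.\tag{4}$$
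So for large $T$ we have
$$h_1\ge18,\qquad \frac{\bar bH_0}T\le\frac{\epsilon_0}{40},\qquad \tau_{j+1}-\tau_j\ge W_j+2W_{j+1}+2K\quad(0\le j\le J).\tag{5}$$
We prove (2) whenever (5) holds, in four steps.

**Step 1: Bound the noise.** Let $\mathcal E$ be the event that the following statements hold for all $m$ and $k$.

- **(E1)** For every $n\ge1$ and every $n$ successive postings of $p_k$, the average of $\xi_u^m(k)$ over those periods has absolute value at most $\sqrt{2\log T/n}$. Other prices may be posted in between.
- **(E2)** For $i\in\{0,1\}$ and all $t$ with $(w_i-1)L<t\le T$, we have $|Z_t^i(\xi^m(k))|\le0.9\,\epsilon_i$.

LEMMA 1. $\mathbb P(\mathcal E^c)\le6MKT^{-3/5}$.

Both statements range over all time windows, so they apply wherever the epochs happen to start.

**Step 2: Locate the alarms.**

LEMMA 2. *If (E2) holds, there are exactly $J+1$ epochs, and epoch $j$ starts at a time $\hat\tau_j\in[\tau_j,\tau_j+W_j]$.*

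**Step 3: Bound the loss in one UCB period.**

LEMMA 3. *Suppose (E1) holds, and let $t$ be a UCB period of an epoch that started in period $\sigma$. Let $j$ and $\eta$ satisfy $|\mu_u^m(k)-\ell_j^m(u,k)|\le\eta$ for all $m$, $k$ and all periods $u\in[\sigma,t]$. Then*
$$R_t\le6\beta M\bar p\,\big(r_t(\pi_t)+\eta\big).$$

Before the next change we can take $\eta=0$. While a first-order change awaits detection, $\eta$ is $O(H_1/T)$ for at most $H_1$ periods. This produces the term $H_1^2/T$ in (2).

**Step 4: Sum over periods.** We charge the maximal loss $M\bar p$ to each period of type (a) or (b) and to each period in which a jump awaits detection. Lemma 3 covers all other periods. The sum is carried out at the end of Appendix A.

## 6. Concluding Remarks

The guarantee for CU follows from a uniform bound on the noise and two deterministic facts. Each test fires within one window of the change it is designed for, and the loss of time-adjusted UCB grows only linearly with the error in its linear model. The second fact makes no reference to the detector, so it can be combined with other restart rules. Proposition 1 is the simplest example.

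## Appendix A: Proofs for §5

**Proof of Lemma 1.** Fix $m,k$ and write $\xi_u=\xi_u^m(k)$. This variable is centered, lies in an interval of length one and is independent of earlier periods. Hoeffding's lemma (Hoeffding 1963) states that such a variable satisfies $\mathsf Ee^{\lambda\xi_u}\le e^{\lambda^2/8}$ for all real $\lambda$.

Suppose each weight $c_u$ is determined before period $u$, and that $\sum_uc_u^2\le v$ always. Successive conditioning gives $\mathsf E\exp(\lambda\sum_u c_u\xi_u-\lambda^2\sum_u c_u^2/8)\le1$. Markov's inequality with $\lambda=\pm4x/v$ then gives the Azuma–Hoeffding bound
$$\mathbb P\Big(\Big|\sum_uc_u\xi_u\Big|>x\Big)\le2e^{-2x^2/v}.\tag{6}$$

For (E1), fix $s,n\in\{1,\dots,T\}$. Let $c_u$ indicate that $u$ is among the first $n$ postings of $p_k$ from period $s$ on. With $v=n$ and $x=\sqrt{2n\log T}$, the bound (6) equals $2T^{-4}$.

For (E2), fix $t$. The weights in $Z_t^0$ and $Z_t^1$ are deterministic, and their squares sum respectively to
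$$\frac2{h_0}\le\frac{\epsilon_0^2}{\log T}\qquad\text{and}\qquad\frac{24T^2}{h_1(h_1-1)^2L^2}\le\frac{27T^2}{h_1^3L^2}\le\frac{\epsilon_1^2}{\log T}.$$
Here we used $h_1\ge18$ and the tuning. With $x=0.9\,\epsilon_i$, the bound (6) is at most $2T^{-1.62}$.

A union bound gives $\mathbb P(\mathcal E^c)\le MK\,(T^2\cdot2T^{-4}+2T\cdot2T^{-1.62})\le6MKT^{-3/5}$. **Q.E.D.**

**Proof of Lemma 2.** For any of the affine sequences $\ell=\ell_j^m(\cdot,k)$, we have $Z_t^1(\ell)=0$ and $|Z_t^0(\ell)|\le\bar bH_0/T$. By (5) and (E2),
$$\big|Z_t^i\big(\ell_j^m(\cdot,k)+\xi^m(k)\big)\big|\le0.95\,\epsilon_i.\tag{7}$$

We argue by induction. Suppose epoch $j$ starts at $\sigma\in[\tau_j,\tau_j+W_j]$, as it does for $j=0$. A test in this epoch before $\tau_{j+1}$ reads only segment $j$, so by (7) it raises no alarm. If $j=J$, we are done.

Otherwise, let $\tau=\tau_{j+1}$ have order $i$. It remains to show that an alarm occurs before $\tau+H_i$. Choose $m,k$ whose coefficients $\alpha,\phi$ in (1) at $\tau$ satisfy $|\alpha|\ge\Delta_0$ if $i=0$, and $|\phi|\ge\Delta_1$ if $i=1$. Let $t$ be the period with
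$$\tau+H_i-L\le t<\tau+H_i,\qquad t-\sigma+1\equiv k\pmod L.$$
By (5), we have $t<\tau_{j+2}$ and $t\ge\sigma+3H_i-L+2K\ge\sigma+(w_i-1)L+2K$. So unless an alarm has already occurred, test $i$ is run in period $t$ on price $p_k$.

On the periods that this test reads, $X^m(k)=\ell_j^m(\cdot,k)+\xi^m(k)+y$, where
$$y_u=\mathbf 1\{u\ge\tau\}\Big(\alpha+\phi\,\frac{u-\tau}T\Big).$$
Exactly the latest $h_i$ of these periods are at least $\tau$. For $0\le q<h_i$ they satisfy $(h_i-1-q)L\le t-qL-\tau<H_i$. If $i=0$, then
$$|Z_t^0(y)|\ge\Delta_0-2\bar bH_0/T>1.95\,\epsilon_0.$$
If $i=1$, then $\alpha=0$ and
$$|Z_t^1(y)|\ge\frac{2|\phi|}{h_1(h_1-1)}\sum_{q=0}^{h_1-1}(h_1-1-q)=|\phi|>2\epsilon_1.$$
In both cases (7) gives $|Z_t^i(X^m(k))|>\epsilon_i$, so the test raises an alarm. **Q.E.D.**

**Proof of Lemma 3.** Write $\kappa=k_t$, $r=r_t$ and $e(k)=10K(r(k)+\eta)$. Note that $r(\kappa)\le r(k)$ for all $k$. Since $R_t\le M\bar p$, we may assume $6\beta(r(\kappa)+\eta)<1$. This gives
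$$\eta\le e(\kappa)\le\rho/20.$$
Fix a market $m$ and a price $p_k$. Abbreviate $\ell=\ell_j^m$, $A=A_t^m$, $s=s_t(k)$, $d=d_t^m(k)$ and $D=D_t^m(k)$. Each function $\ell(\cdot,k')$ takes values in $[\rho-\eta,1+\eta]$ at $\sigma$ and at $t$, and hence on the whole real interval $[\sigma,t]$.

*Averages.* The average of an affine function is its value at the average time. By (E1), the mean sales over $n$ successive postings of a price in $[\sigma,t)$ therefore differ from $\ell$, evaluated at their mean time, by at most $\sqrt{2\log T/n}+\eta$. In particular,
$$|d-\ell(s,k)|\le e(k).\tag{8}$$

*Extrapolation.* Let $N=N_t(\kappa)$, so that $N\ge(t-\sigma)/K$. Each half used to define $A$ contains at least $N/3$ periods. So the affine function $A-\ell(\cdot,\kappa)$ has absolute value at most $\sqrt6\,r(\kappa)+\eta$ at the two mean times. These times are at least $N/2$ apart, because the gap is smallest when the $N$ periods are adjacent. Every $u\in[\sigma,t]$ is thus an affine combination of them with both weights at most $(t-\sigma)/(N/2)\le2K$ in absolute value. Hence
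$$|A(u)-\ell(u,\kappa)|\le4K\big(\sqrt6\,r(\kappa)+\eta\big)\le e(\kappa)\qquad(\sigma\le u\le t).\tag{9}$$
In particular, $A(s)\ge\rho-\eta-e(\kappa)\ge0.9\rho$.

*The ratio.* Since $\ell$ is a function of time multiplied by a function of price, $\ell(s,k)\ell(t,\kappa)=\ell(t,k)\ell(s,\kappa)$. Together with $A(s)D=dA(t)$, this yields the identity
$$A(s)\big[D-\ell(t,k)\big]=\ell(t,\kappa)\big[d-\ell(s,k)\big]+d\,\big[A(t)-\ell(t,\kappa)\big]-\ell(t,k)\big[A(s)-\ell(s,\kappa)\big].$$
The factors $\ell(t,\kappa)$, $d$ and $\ell(t,k)$ lie in $[0,1.05]$. By (8), (9) and $\beta=36K/\rho$,
$$|D-\mu_t^m(k)|\le\frac2\rho\big(e(k)+2e(\kappa)\big)+\eta\le\beta\big(r(k)+2r(\kappa)+2\eta\big).$$

*Optimism.* Multiply by $p_k$, sum over $m$ and use $r(\kappa)\le r(k)$. For every $k$ we obtain
$$g_t(k)-2\beta M\bar p\,\eta\;\le\;U_t(k)\;\le\;g_t(k)+\beta M\bar p\,\big(6r(k)+2\eta\big).$$
The truncation at zero in $U_t$ is harmless because the right side is nonnegative. Since $\pi_t$ maximizes $U_t$, it follows that $R_t\le\beta M\bar p\,(6r(\pi_t)+4\eta)$. **Q.E.D.**

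**Proof of Theorem 1.** By Lemma 1, the event $\mathcal E^c$ contributes at most $M\bar p\cdot6MKT^{2/5}$ to the regret. Now fix an outcome in $\mathcal E$, so that Lemma 2 applies.

An epoch of length $n$ has at most $2K$ periods of type (a) and at most $Kn/L$ of type (b). The intervals $[\tau_j,\hat\tau_j)$ with $j\in\mathcal N_0$ contain at most $|\mathcal N_0|H_0$ periods. Charging $M\bar p$ to each of these periods gives the first three terms of (2).

Every remaining period $t$ is a UCB period of some epoch $j$, and we apply Lemma 3 with this $j$. If $t<\tau_{j+1}$, take $\eta_t=0$. Otherwise $j+1\in\mathcal N_1$ and $t<\tau_{j+1}+H_1<\tau_{j+2}$, so by (1) we may take $\eta_t=2\bar b(t-\tau_{j+1})/T$. Summing over the remaining periods,
$$\sum_t\eta_t\le\bar b\,|\mathcal N_1|\,H_1^2/T.$$
Let $n_{jk}$ count the postings of $p_k$ in epoch $j$. These $K(J+1)$ numbers sum to $T$. By $\sum_{n=1}^Nn^{-1/2}\le2\sqrt N$ and the Cauchy–Schwarz inequality,
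$$\sum_tr_t(\pi_t)\le2\sqrt{\log T}\,\sum_{j,k}\sqrt{n_{jk}}\le2\sqrt{K(J+1)T\log T}.\tag{10}$$
Multiplying the last two bounds by $6\beta$ gives the fourth and fifth terms of (2). Finally, (3) follows from (2), (4), $T/L\le\sqrt{T\log T}$ and $J+1\le T$. **Q.E.D.**

## Appendix B: Proof for §3

**Proof of Proposition 1.** Keep $\beta=36K/\rho$, omit step (b), and start a new epoch every $B=\lceil T^{4/5}\rceil$ periods. The proof of Lemma 1 shows that (E1) fails with probability at most $2MKT^{-2}$ under any policy. The proof of Lemma 3 uses only (E1) and steps (a) and (c), so the lemma applies here.

In each epoch, take $j$ to be the segment in which the epoch starts. If the epoch contains no change-point, take $\eta=0$. In the at most $J$ other epochs, take $\eta=2\bar bB/T$. This is valid because demand has no jumps and its slope differs from that of $\ell_j^m(\cdot,k)$ by at most $2\bar b/T$.

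Using (10) with $\lceil T/B\rceil$ epochs in place of $J+1$, we obtain
$$\frac{\mathrm{Regret}(T)}{M\bar p}\le2K\lceil T/B\rceil+12\beta\sqrt{K\lceil T/B\rceil\,T\log T}+12\beta\bar bJ\,\frac{B^2}T+\frac{2MK}T=O\big(T^{3/5}(\log T)^{1/2}\big).$$
**Q.E.D.**
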